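# A Jacobi-type method for multi-linear systems with a rate independent of conditioning, and a matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioners for multi-linear systems $\mathcal Ax^{m-1}=b$ with a strong $\mathcal M$-tensor have mostly been compared with one another. This paper asks how fast a single matrix preconditioner can make the Jacobi-type method. Fix $b^0>0$ and consider all $b>0$ whose ratios $b_i/b_i^0$ differ by a factor of at most $e^R$. For every strong $\mathcal M$-tensor of dimension $n$, we construct one matrix that gives the convergence factor $1-1/(4nR+2n+1)$ or better for all these $b$. The bound does not depend on the entries or the order of the tensor. Started from a suitable multiple of the solution for $b^0$, the iterates decrease monotonically. At every step they are at least as accurate as those of any sign-preserving preconditioned splitting with the same start. Conversely, for large $n$ and $R\ge6000\log n$, there is a tensor of order $O(R)$ on which every real matrix has convergence factor $1-O(1/(nR))$ or worse for some such $b$.

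*Keywords:* Multi-linear system, strong $\mathcal M$-tensor, preconditioning, Jacobi-type method, lower bound.

*2020 MSC:* 15A69, 65F08, 65H10.

## 1. Introduction

The subject of this paper is the multi-linear system
$$\mathcal Ax^{m-1}=b,\qquad (\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\tag{1}$$
where $\mathcal A$ is a strong $\mathcal M$-tensor of order $m\ge2$ and dimension $n$, and $b>0$. Inequalities, quotients, logarithms and powers $x^{[s]}$ of vectors are entrywise. For a real matrix $P$, the preconditioned Jacobi-type method is
$$x_{\nu+1}^{[m-1]}=x_\nu^{[m-1]}+P\,(b-\mathcal Ax_\nu^{m-1}),\qquad \nu=0,1,\dots\tag{2}$$
Its *convergence factor* $q(P,b)$ is the spectral radius of the derivative of the iteration map at the positive solution. When it is below one, it is the asymptotic rate of convergence [14, §10.1].

Many choices of $P$ have been proposed and shown to improve on earlier ones; see [1, 8, 10, 15] and the paper of Najafi-Kalyani and Beik [12], which is our starting point. Such comparisons leave open how much preconditioning can achieve. For one known $b$, the inverse Jacobian at the solution gives $q=0$. The question is therefore about a matrix that is chosen before $b$, as in all these papers. We measure the variation allowed in $b$ by the *spread*
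$$\operatorname{sp}(z)=\log\big(\max_i z_i/\min_i z_i\big),\qquad z>0 .$$

**Theorem 1.1.**

(a) *Let $\mathcal A$ be a strong $\mathcal M$-tensor, $b^0>0$, $R\ge0$ and $N=4nR+2n+1$. There is a matrix $P\ge0$ such that*
$$q(P,b)\le1-1/N\qquad\text{for all } b>0 \text{ with } \operatorname{sp}(b/b^0)\le R .$$
*Started from an explicit multiple of the solution for $b^0$, the iterates (2) decrease to the positive solution. Their entrywise relative error is at most $\varepsilon$ once $\nu\ge N(R+\log(N/\varepsilon))$.*

(b) *There are absolute constants $n_0$ and $C$ with the following property. For $n\ge n_0$ and $R\ge6000\log n$, there is a strong $\mathcal M$-tensor of dimension $n$ and order $O(R)$ for which every real matrix $P$ satisfies*
$$q(P,b)\ge1-\frac{C}{nR}\qquad\text{for some } b>0 \text{ with } \operatorname{sp}(b)\le R .$$
*There is also a tensor of order $9$ for which this holds with $1-C/n$.*

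Thus, in the range of (b) and over tensors of all orders, an optimally preconditioned method needs $\Theta(nR)$ steps per digit in the worst case. Part (a) assumes neither symmetry nor irreducibility, and $\mathcal A$ may be arbitrarily close to singular. We know of no earlier bound for (2) in this generality that is polynomial in $n$ and $R$.

After the preliminaries below, Section 2 reviews earlier preconditioners and defines the new one. Section 3 proves part (a) and a comparison theorem. Section 4 shows that sign-preserving methods can be exponentially slower, and proves part (b). Section 5 concludes.

**Definition 1.2.** Let $\mathcal I$ be the unit tensor, so that $\mathcal Ix^{m-1}=x^{[m-1]}$. A *$\mathcal Z$-tensor* is a tensor with nonpositive off-diagonal entries. A *strong $\mathcal M$-tensor* has the form $s\mathcal I-\mathcal B$, where $\mathcal B\ge0$ and $s$ exceeds the spectral radius of $\mathcal B$. The *majorization matrix* of $\mathcal A$ has entries $M(\mathcal A)_{ij}=a_{ij\dots j}$.

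**Lemma 1.3** ([2, 3]). *A $\mathcal Z$-tensor is a strong $\mathcal M$-tensor if and only if $\mathcal Ax^{m-1}>0$ for some $x>0$. In that case (1) has a unique positive solution for each $b>0$.*

After division by $s$, we assume $\mathcal A=\mathcal I-\mathcal B$. We work in the variable $y=x^{[m-1]}$. For $\omega=(i_2,\dots,i_m)$, write $\beta_{i\omega}$ for the corresponding entry of $\mathcal B$, and let $p_\omega(j)$ be the fraction of the indices in $\omega$ that equal $j$. Then (1) reads $F(y)=b$, where
$$F(y)=y-f(y),\qquad f_i(y)=\sum_\omega\beta_{i\omega}\prod_k y_k^{p_\omega(k)} .$$
The Jacobian of $f$ at $y>0$ is
$$J(y)_{ij}=\sum_\omega\beta_{i\omega}\,p_\omega(j)\prod_k (y_k/y_j)^{p_\omega(k)},\tag{3}$$
and $q(P,b)=\rho\big(I-P(I-J(y))\big)$ when $F(y)=b$.

**Lemma 1.4.** *For $y,z>0$,*
$$F(y)=(I-J(y))y,\qquad F(z)\ge(I-J(y))z.\tag{4}$$
*If $F(y)>0$, then $\rho(J(y))<1$, and $F(z)\le F(y)$ implies $z\le y$.*

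*Proof.* The equality is Euler's identity, and the inequality is the arithmetic–geometric mean inequality applied to each monomial. If $F(y)>0$, then $J(y)y<y$, so $\rho(J(y))<1$ and $(I-J(y))^{-1}\ge0$. Apply this inverse to $(I-J(y))z\le F(z)\le(I-J(y))y$. ∎

To each $y>0$ with $F(y)>0$ we attach the quantities
$$w_{i\omega}=\frac{\beta_{i\omega}}{y_i}\prod_k y_k^{p_\omega(k)},\qquad W_{ij}=\sum_\omega w_{i\omega}p_\omega(j)=\frac{J(y)_{ij}\,y_j}{y_i},$$
$$G=(I-W)^{-1},\qquad h_{kj}=G_{kj}/G_{jj},\qquad \Delta_{jk}=2-h_{jk}-h_{kj}.\tag{5}$$
The row sums of $W$ are below one. Hence $W$ defines a Markov chain with killing, and $h_{kj}\in[0,1]$ is the probability that the chain started at $k$ visits $j$. The Markov property gives $G_{kl}\ge h_{kj}G_{jl}$. Writing $u=G(I-W)u$, we obtain
$$u\ge Wu\quad\Longrightarrow\quad u_k\ge h_{kj}u_j .\tag{6}$$
We also obtain $h_{kl}\ge h_{kj}h_{jl}$, so $\Delta$ satisfies the triangle inequality.

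## 2. Proposed preconditioner

In the framework of Liu, Li and Vong [11], one picks a matrix $\tilde P$ and a splitting $\tilde P\mathcal A=\mathcal E-\mathcal F$, where $\mathcal E=M(\mathcal E)\mathcal I$ and $M(\mathcal E)$ is nonsingular. The resulting method is (2) with the matrix $Q=M(\mathcal E)^{-1}\tilde P$. So (2) includes the Jacobi, Gauss–Seidel and SOR splittings of this framework, with arbitrary parameters.

We call $Q$ *sign-preserving* if
$$Q\ge0\quad\text{and}\quad \mathcal I-Q\mathcal A\ge0 .$$
This holds whenever $\tilde P\ge0$ and the splitting is regular or weak regular. Zhang, Liu and Chen [15] build $\tilde P$ from the first column of $M(\mathcal A)$, and Najafi-Kalyani and Beik [12] add the subdiagonal. Both methods are sign-preserving for parameters in $[0,1]$, although the experiments in [12] favour larger parameters.

The choice $Q=M(\mathcal A)^{-1}$ and its relatives are studied in [6, 9]. In particular, Guo [6] proves monotone convergence from above and termwise comparisons for splittings of $M(\mathcal A)$. Newton-type methods [7] and Anderson acceleration [13] adapt their coefficients during the iteration and are not of the form (2).

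The majorization matrix ignores every mixed monomial of $\mathcal A$. Our preconditioner includes the part of each mixed monomial that is certain to be present in the Jacobian. Fix $b^0>0$ and $R\ge0$, let $v>0$ solve $F(v)=b^0$, and put
$$\Omega=\{z>0:\ F(z)\ge0,\ \operatorname{sp}(z/v)\le R\}.$$

**Definition 2.1.** A *ratio matrix* is a positive matrix $K$ with unit diagonal such that $K_{kj}\le z_k/z_j$ for all $z\in\Omega$. Its preconditioner is
$$P=(I-S)^{-1},\qquad S_{ij}=\sum_\omega\beta_{i\omega}\,p_\omega(j)\prod_k K_{kj}^{\,p_\omega(k)} .\tag{7}$$

Comparison with (3) gives
$$M(\mathcal B)\le S\le J(z)\qquad\text{for all } z\in\Omega.\tag{8}$$
Since $v\in\Omega$ and $\rho(J(v))<1$, the matrix $I-S$ is a nonsingular M-matrix, and
$$P\ge M(\mathcal A)^{-1}\ge0.\tag{9}$$
The matrix $I-S$ has the sparsity pattern of $I-J(v)$ and is factorized once. The tensor $\mathcal I-P\mathcal A$ generally has negative entries, so the theory of weak regular tensor splittings does not apply.

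We use two choices of $K$:
$$K^*_{kj}=\min_{z\in\Omega}\frac{z_k}{z_j},\qquad \hat K_{kj}=\frac{v_k}{v_j}\exp\big(-(R+1)(1-h^0_{kj})\big).\tag{10}$$
A superscript $0$ on $h$, $W$ or $\Delta$ refers to the point $y=v$. The minimum exists because $\Omega$ is compact up to scaling, and it is a convex program in $\log z$. Once $v$ is known, $\hat K$ requires only one matrix inversion. Lemma 3.1 shows that it is a ratio matrix.

## 3. Convergence and comparison analyses

The argument rests on two facts. A ratio $z_k/z_j$ hardly varies on $\Omega$ when $\Delta_{jk}$ is small. Moreover, the expected $\Delta$-length of a whole trajectory of the chain is at most $2n$, however many steps the trajectory has.

**Lemma 3.1.** *Let $y,z>0$ satisfy $F(y)>0$, $F(z)\ge0$ and $\operatorname{sp}(z/y)\le s$. Then $u=\log(z/y)$ satisfies*
$$u_j-u_k\le(s+1)(1-h_{kj})\qquad\text{for all } j,k.$$
*In particular, $\hat K$ is a ratio matrix.*

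*Proof.* Rescale $z$ so that $\min_i u_i=1$. Then $u\le s+1$. Put $\theta_i=\sum_\omega w_{i\omega}<1$. From $z\ge f(z)$ and $e^t\ge1+t$,
$$1\ge\sum_\omega w_{i\omega}\exp\Big(\sum_k p_\omega(k)u_k-u_i\Big)\ge\theta_i(1-u_i)+(Wu)_i .$$
Hence $u_i-(Wu)_i\ge(1-\theta_i)(u_i-1)\ge0$. By (6), $u_j-u_k\le u_j(1-h_{kj})$, which gives the bound. For the last assertion take $y=v$. ∎

**Lemma 3.2.** *Let $y\in\Omega$ and $F(y)>0$. Then*
$$-\log(K_{jk}K_{kj})\le L\,\Delta_{jk}\qquad\text{for all } j,k,\tag{11}$$
*where $L=2R+1$ for $K=K^*$, and $L=2(R+1)(R+2)$ for $K=\hat K$.*

*Proof.* Every $z\in\Omega$ has $\operatorname{sp}(z/y)\le2R$. Lemma 3.1 therefore gives
$$-\log K^*_{kj}\le\log(y_j/y_k)+(2R+1)(1-h_{kj}).$$
Adding the same inequality with $j$ and $k$ exchanged proves the first case.

For the second, fix $j$ and put $z_i=v_i(1+h^0_{ij})$. Both the all-ones vector and the $j$th column of $h^0$ satisfy $u\ge W^0u$. Thus $z\ge J(v)z$, and $F(z)\ge0$ by (4). Also $\operatorname{sp}(z/y)\le R+1$. By Lemma 3.1,
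$$\log\frac{2}{1+h^0_{kj}}+\log\frac{v_jy_k}{v_ky_j}\le(R+2)(1-h_{kj}).$$
The first term is at least $(1-h^0_{kj})/2$. Exchanging $j$ and $k$ and adding gives $\Delta^0_{jk}\le2(R+2)\Delta_{jk}$. Finally, $-\log(\hat K_{jk}\hat K_{kj})=(R+1)\Delta^0_{jk}$. ∎

The next lemma is a version of Foster's theorem on effective resistances [4] for non-reversible chains; see [5] for the potential theory of such chains. We give a direct proof.

**Lemma 3.3.** *For the quantities in (5) and every index $l$,*
$$\sum_{i,j}G_{li}W_{ij}\Delta_{ij}\le2n .$$

*Proof.* Let $\pi>0$ be a probability vector. Put $\mu^T=\pi^TG$ and $B=\operatorname{diag}(\mu)(I-W)$. Then $0<\mu_i\le G_{ii}$ and $(B^{-1})_{ij}=G_{ij}/\mu_j$. Hence, for the unit vectors $e_i$,
$$(e_i-e_j)^TB^{-1}(e_i-e_j)=\frac{G_{ii}}{\mu_i}(1-h_{ji})+\frac{G_{jj}}{\mu_j}(1-h_{ij})\ge\Delta_{ij}.$$
The row sums of $B$ are positive, and its column sums are the numbers $\pi_j$. Consequently
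$$B+B^T=\sum_{i,j}\mu_iW_{ij}(e_i-e_j)(e_i-e_j)^T+D$$
with a positive diagonal matrix $D$. Multiplying by $B^{-1}$ and taking traces, we get
$$\sum_{i,j}\mu_iW_{ij}\Delta_{ij}\le n+\operatorname{tr}(B^{-1}B^T).$$
If $B^T\zeta=\lambda B\zeta$ with $\zeta\ne0$, then $\overline{\zeta^*B\zeta}=\lambda\,\zeta^*B\zeta$. Here $\zeta^*B\zeta\neq0$, because $B+B^T$ is positive definite. So every eigenvalue of $B^{-1}B^T$ has modulus one, and its trace is at most $n$. Let $\pi\to e_l$. ∎

We can now prove convergence. The monotonicity step follows the classical argument for convex maps and nonnegative subinverses [14, Chapter 13].

**Theorem 3.4.** *Let $\mathcal A=\mathcal I-\mathcal B$ be a strong $\mathcal M$-tensor. Let $P$ be given by (7) with $K=K^*$ or $K=\hat K$, take $L$ from Lemma 3.2, and put $N=2nL+1$. Let $b>0$ satisfy $\operatorname{sp}(b/b^0)\le R$, and let $y>0$ solve $F(y)=b$. Start (2) from*
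$$y^{(0)}=tv,\qquad t=\max_i b_i/b_i^0 ,$$
*where $y^{(\nu)}=x_\nu^{[m-1]}$. Then the iterates are nonincreasing, $F(y^{(\nu)})\ge b$, and*
$$0\le y^{(\nu)}-y\le Ne^R(1-1/N)^\nu\,y.\tag{12}$$
*Moreover, $q(P,b)\le1-1/N$.*

*Proof.* Since $te^{-R}b^0\le b\le tb^0$, Lemma 1.4 gives $te^{-R}v\le y\le tv$. Thus $\Omega$ contains every $z$ with $y\le z\le y^{(0)}$ and $F(z)\ge0$.

*Monotonicity.* Suppose $y\le z\le y^{(0)}$ and $r=F(z)-b\ge0$, as is true for $z=y^{(0)}$. By (4) and (8),
$$r\le(I-J(z))(z-y)\le(I-S)(z-y).$$
Hence $0\le Pr\le z-y$, and the next iterate $z^+=z-Pr$ satisfies $y\le z^+\le z$. Again by (4) and (8),
$$F(z^+)\ge F(z)-(I-J(z))Pr\ge F(z)-(I-S)Pr=b .$$
The assertions on monotonicity follow by induction.

*Error recursion.* Write $J=J(y)$ and
$$H=I-P(I-J)=P(J-S)\ge0 .$$
By (4), $r\ge(I-J)(z-y)$. Therefore $z^+-y\le H(z-y)$.

*The bound on $H$.* Put $c_{jk}=\log\big(y_k/(y_jK_{kj})\big)$. Then
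$$\frac{S_{ij}y_j}{y_i}=\sum_\omega w_{i\omega}p_\omega(j)\exp\Big(-\sum_kp_\omega(k)c_{jk}\Big).$$
By (11) and the triangle inequality, $c_{jk}+c_{kj}\le L(\Delta_{ij}+\Delta_{ik})$ for every $i$. Using $1-e^{-s}\le s$ and symmetrizing in $j$ and $k$, we find
$$\frac{((J-S)y)_i}{y_i}\le\sum_\omega w_{i\omega}\sum_{j,k}p_\omega(j)p_\omega(k)c_{jk}\le L\sum_jW_{ij}\Delta_{ij}.$$
Lemma 3.3 now yields $(I-J)^{-1}(J-S)y\le2nL\,y$. So the vector
$$\xi=(I-J)^{-1}(I-S)y=y+(I-J)^{-1}(J-S)y$$
satisfies $y\le\xi\le Ny$, and
$$H\xi=\xi-y\le(1-1/N)\,\xi .$$
This proves $q(P,b)=\rho(H)\le1-1/N$. Since $y^{(0)}-y\le e^R\xi$, the error recursion gives (12). ∎

The relative error in $x$ is at most the relative error in $y$. Hence the choice $K=K^*$ proves Theorem 1.1(a).

**Remark 3.5.** Suppose that $M(\mathcal B)$ is irreducible and that its nonzero off-diagonal entries are at least $a\in(0,1]$. Then $z>0$ and $F(z)\ge0$ imply $\operatorname{sp}(z)\le(n-1)\log(1/a)$. With $R=2(n-1)\log(1/a)$, the set $\Omega$ contains all such $z$. The same proof then gives monotone convergence and $q(P,b)\le1-1/N$ for every $b>0$.

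The last result of this section compares the new method with the whole sign-preserving class. That class contains the methods of [12, 15] with parameters in $[0,1]$.

**Theorem 3.6.** *Under the assumptions of Theorem 3.4, let $Q$ be sign-preserving. Let $\tilde y^{(\nu)}$ be the iterates obtained with $Q$ from the same $y^{(0)}$. Then $y\le y^{(\nu)}\le\tilde y^{(\nu)}$ for all $\nu$.*

*Proof.* From $\mathcal I-Q\mathcal A\ge0$ we get $QM(\mathcal A)\le I$. By (9),
$$Q\le M(\mathcal A)^{-1}\le P.\tag{13}$$
The map $\Psi(z)=z+Q(b-F(z))$ is order-preserving, because $\mathcal I-Q\mathcal A\geq0$. Since $F(y^{(\nu)})\ge b$, induction gives
$$y^{(\nu+1)}\le\Psi(y^{(\nu)})\le\Psi(\tilde y^{(\nu)})=\tilde y^{(\nu+1)} .\qquad∎$$

## 4. Worst-case examples

The first example shows that the gain in Theorem 3.6 can be exponential.

**Example 4.1.** For $n\ge4$, consider the third-order system
$$x_i^2-x_1x_{i+1}=b_i\quad(i<n),\qquad x_n^2=b_n .$$
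Put $u_i=1-2^{i-n}$, $x_i=e^{u_i}$ and $\theta=\exp(-2^{1-n})$. This $x$ solves the system with $b_i=(1-\theta)x_i^2$ for $i<n$ and $b_n=1$. All entries of $b$ lie in $[2^{-n},1]$. So the tensor is a strong $\mathcal M$-tensor and $\operatorname{sp}(b)\le n$.

Here $M(\mathcal A)=I$. By (13), a sign-preserving $Q$ is diagonal with entries in $[0,1]$. We have $u_n=0$ and
$$(Wu)_i=\theta(u_i-2^{-n})\ge(1-2^{2-n})u_i\qquad(i<n).$$
The nonnegative matrix $I-Q(I-W)$ therefore maps $u$ to a vector at least $(1-2^{2-n})u$. Hence $q(Q,b)\ge1-2^{2-n}$. In contrast, Theorem 1.1(a) with the all-ones vector $b^0=\mathbf 1$ and $R=n$ gives $q(P,b)\le1-1/(4n^2+2n+1)$.

We turn to the lower bound, in which $P$ may have any signs and any sparsity pattern. From now on, $\|\cdot\|$ is the maximum row sum norm and $n$ exceeds a sufficiently large absolute constant $n_0$. Let $\kappa$ be the least even integer with $2^\kappa\ge2n$.

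**Lemma 4.2.** *Let $X$ and $E$ be real $n\times n$ matrices with $\operatorname{tr}X^\kappa\ge(\|X\|/4)^\kappa$ and $\|E\|\le n^{-5}\|X\|$. Then $\rho(X+E)\ge\|X\|/8$.*

*Proof.* Since $4^\kappa\le64n^2$,
$$|\operatorname{tr}(X+E)^\kappa-\operatorname{tr}X^\kappa|\le n\|X\|^\kappa\big((1+n^{-5})^\kappa-1\big)\le\tfrac12(\|X\|/4)^\kappa .$$
Thus $n\rho(X+E)^\kappa\ge\frac12(\|X\|/4)^\kappa$. Now use $(2n)^{1/\kappa}\le2$. ∎

**Theorem 4.3.** *Let $n\ge n_0$ and let $d\ge1$ be an integer. There is a strong $\mathcal M$-tensor of dimension $n$ and order $8d+1$ such that every real matrix $P$ satisfies*
$$q(P,b)\ge1-\frac{880}{nd}$$
*for some $b>0$ with $\operatorname{sp}(b)\le3000(d+\log n)$.*

*Proof.* The tensor consists of a slowly converging cycle and many very small monomials. Suitable right-hand sides activate these monomials one at a time, which forces $P$ to be essentially diagonal.

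*Step 1: the tensor.* Put $\ell=\lfloor n/4\rfloor$ and $\Lambda=(n2^d)^{40}$. Divide the indices into one *terminal* $o$, a set of $2\ell$ *cycle indices*, and the remaining *selectors*. Group the cycle indices into stages $1,\dots,\ell$, with two indices in each.

Define $U\ge0$ as follows. If $i$ is in stage $s<\ell$ and $k$ is in stage $s+1$, set $U_{ik}=1/2$. If $i$ is in stage $\ell$ and $k$ is in stage $1$, set $U_{ik}=1/4$. All other entries are zero. Summing the Neumann series gives
$$\|(I-U)^{-1}\|\le2\ell,\qquad \tfrac12\le\big((I-U)^{-1}\big)_{ik}\le\tfrac32\quad\text{for cycle indices } i,k.\tag{14}$$

For a cycle index $i$, let
$$g_i(y)=y_i^{1-1/d}\prod_k y_k^{U_{ik}/d},$$
with the extra factor $y_o^{1/(2d)}$ when $i$ is in stage $\ell$. For all other indices let $g_i=0$.

To each ordered pair $(i,j)$, including $i=j$, assign a set $T_{ij}=\{k_1,k_2,k_3\}$ of three selectors that avoids $i$ and $j$. Different pairs must receive different sets. This is possible because the number of available triples is of order $n^3$. Define the *probes*
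$$\psi_{ij}(y)=\tfrac14\Lambda^{-56}\big(y_i\,y_{k_1}^2y_{k_2}^2y_{k_3}^3\big)^{1/8},$$
and put
$$f_j=(1-\Lambda^{-1})g_j+\sum_i\psi_{ij}.$$
In each monomial, the exponents are multiples of $1/(8d)$ and sum to one. So $F(y)=y-f(y)$ comes from a $\mathcal Z$-tensor of order $8d+1$.

*Step 2: test vectors.* For a cycle index $j$ and $\lambda\ge1$, let $z^j(\lambda)$ have the entries

- $\lambda^3$ at $j$;
- $\lambda^2$ on the stages before that of $j$;
- $\lambda$ at the remaining cycle indices;
- $1$ at the terminal and the selectors.

At $z=z^j(\lambda)$ we have $g_j(z)=\lambda^{-2/d}z_j$, and $g_i(z)=z_i$ for the other cycle indices.

Set $z^j=z^j(\Lambda)$ for a cycle index $j$, and $z^o=\mathbf 1$. For a selector $j$, let $z^j$ equal $\Lambda^3$ at $j$ and $1$ elsewhere. In all cases $z=z^j$ satisfies $\mathbf 1\le z\le\Lambda^3\mathbf 1$, $g(z)\le z$ and $g_j(z)\le z_j/4$. Also $z_i\le z_j$ for all $i$, and $z_i\le z_j/\Lambda$ when $i\ne j$ and $j\neq o$.

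For a pair $(i,j)$, obtain $y^{ij}$ from $z=z^j$ by changing the three entries in $T_{ij}$ to $t^8$, where $t^7=\Lambda^{56}z_jz_i^{-1/8}$. Then $\Lambda^8\le t\le\Lambda^9$ and
$$\psi_{ij}(y^{ij})=z_j/4 .$$
Every other probe has total exponent at most $6/8$ on $T_{ij}$. Its value at $y^{ij}$ is therefore at most $\Lambda^{-56}t^6\Lambda^3\le\Lambda^6/t\le\Lambda^{-2}$. At the vectors $z^j$ and $z^j(2^d)$, all probes are at most $\Lambda^{-2}$.

The *test vectors* are all the $z^j$, $z^j(2^d)$ and $y^{ij}$. By the estimates above, the entries of $F$ at each test vector lie in $[\Lambda^{-2},\Lambda^{72}]$. So the tensor is a strong $\mathcal M$-tensor, and each test vector is the solution for a right-hand side of spread at most
$$74\log\Lambda\le3000(d+\log n).$$

Fix $P$, and let $q$ be its largest convergence factor over these right-hand sides. We may assume that
$$\gamma:=d(1-q)\ge1/n,$$
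since otherwise there is nothing to prove.

*Step 3: $P$ is essentially diagonal.* All test vectors have entries at least one. At such a vector, the partial derivatives of a probe sum to at most its value. The derivatives of $\psi_{ij}$ at $y^{ij}$ with respect to $T_{ij}$ sum to at most $\Lambda^3t^{-8}\le\Lambda^{-2}$. Since $g$ does not involve selectors, with $z=z^j$ we obtain
$$J(y^{ij})-J(z)=\frac{z_j}{32z_i}\,e_je_i^T+E_{ij},$$
where the absolute values of the entries of $E_{ij}$ sum to at most $2n^2\Lambda^{-2}\le1/96$.

As $q<1$, we have $|\operatorname{tr}(I-P(I-J))|\le n$ at both points. Subtracting, and writing $p$ for the largest modulus of an entry of $P$, we get
$$|P_{ij}|\,\frac{z_j}{32z_i}\le2n+\frac p{96}.$$
Applied to a largest entry, this gives $p\le96n$. It then gives $|P_{ij}|\le96n/\Lambda$ whenever $i\ne j$ and $j\ne o$.

Now let $z=\mathbf 1$ or $z=z^j(2^d)$. Let $V$ be $\operatorname{diag}(z)$ with its entry at $o$ replaced by $\Lambda^{-1/2}$, and let $D$ be the diagonal part of $P$. The entries of $V^{-1}PV-D$ have modulus at most $96n8^d\Lambda^{-1/2}$. The entries of $V^{-1}J(z)V$ are within $3\Lambda^{-1/2}$ of those of the substochastic matrix
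$$\tilde W=\operatorname{diag}(g(z)/z)\big((1-1/d)I+U/d\big).$$
Consequently
$$V^{-1}P(I-J(z))V=D(I-\tilde W)+E,\qquad\|E\|\le n^{-16}/d.\tag{15}$$

*Step 4: the diagonal is bounded on the cycle.* Take a cycle index $j$, and put $z=z^j(2^d)$ and $X=D(I-\tilde W)$. Then
$$\|X\|\le2\max_i|X_{ii}|,\qquad |X_{jj}|\ge\tfrac34|P_{jj}| .$$
Each nonzero off-diagonal entry of $X$ leads from one stage to the next, cyclically. Since $\kappa<\ell$ and $\kappa$ is even,
$$\operatorname{tr}X^\kappa=\sum_iX_{ii}^\kappa\ge(\|X\|/2)^\kappa .$$
Also $\rho(X+E)\le1+q<2$. Either $\|X\|\le1$, or Lemma 4.2 applies and gives $\|X\|\le16$. Hence
$$|P_{jj}|\le22\qquad\text{for every cycle index } j.\tag{16}$$

*Step 5: the diagonal is positive.* Take $z=\mathbf 1$ and multiply (15) by $d$. The result is
$$Y=\operatorname{diag}(\alpha)(I-U)+E',\qquad\|E'\|\le n^{-16},$$
where $\alpha_i=P_{ii}$ for cycle indices and $\alpha_i=dP_{ii}$ otherwise. All eigenvalues of $Y$ have real part at least $\gamma$.

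For real $\tau\neq0$, put $\Phi=\operatorname{diag}\big(\alpha_k/(\alpha_k-\mathrm i\tau)\big)$. Its entries have modulus at most one, and
$$\operatorname{diag}(\alpha)(I-U)-\mathrm i\tau I=(\operatorname{diag}(\alpha)-\mathrm i\tau I)(I-\Phi U).\tag{17}$$
By (14), the inverse of this matrix has norm at most $n/\min_k|\alpha_k-\mathrm i\tau|$. On the cycle, $\Phi U$ is block cyclic with blocks of rank at most one. Hence
$$\det(I-\Phi U)=1-\tfrac12\prod_{s=1}^{\ell}\phi_s,$$
where $\phi_s$ is the mean of the two diagonal entries of $\Phi$ in stage $s$. This determinant has modulus in $[1/2,3/2]$. For $\tau\ge n^{-3}$, adding $E'$ to (17) changes the modulus of its determinant by a factor in $[1/2,2]$. Thus
$$\tfrac14\le\frac{|\det(Y-\mathrm i\tau I)|}{\prod_k|\alpha_k-\mathrm i\tau|}\le3 .$$

If some $|\alpha_k|\le n^{-3}$, it follows that
$$\frac{|\det(Y-\mathrm in^{-2}I)|}{|\det(Y-\mathrm in^{-3}I)|}\ge\frac{n}{12\sqrt2}.$$
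Factoring over the eigenvalues of $Y$ shows that the same quotient is at most $(1+n^{-2}/\gamma)^n\le e$. This is a contradiction, so $|\alpha_k|>n^{-3}$ for all $k$.

The factorization (17) now holds for all real $\tau$, and also with $\sigma U$ in place of $U$ for $0\le\sigma\le1$. The inverses have norm at most $n^4$. Therefore $\operatorname{diag}(\alpha)(I-\sigma U)+\sigma E'$ has no eigenvalue on the imaginary axis. At $\sigma=1$ all its eigenvalues lie in the right half-plane. By continuity the same is true at $\sigma=0$, so $\alpha_k>n^{-3}$ for all $k$.

*Step 6: a slow mode.* Put
$$Z=(I-U)^{-1}\operatorname{diag}(\alpha)^{-1}\ge0,$$
and let $\Sigma$ be the sum of $1/\alpha_k$ over the cycle indices. By (16), $\Sigma\ge\ell/11$. By (14), the cycle block of $Z$ has norm between $\Sigma/2$ and $3\Sigma/2$, and its $\kappa$th power has trace at least $(\Sigma/2)^\kappa$. The rest of $Z$ is diagonal. Hence $\operatorname{tr}Z^\kappa\ge(\|Z\|/3)^\kappa$.

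Since $\|Z\|\le n^4$, we have
$$\|Y^{-1}-Z\|\le2\|Z\|^2\|E'\|\le n^{-5}\|Z\| .$$
Lemma 4.2 gives
$$\frac1\gamma\ge\rho(Y^{-1})\ge\frac{\|Z\|}8\ge\frac{\ell}{176}\ge\frac n{880}.$$
This says that $q\ge1-880/(nd)$. ∎

Theorem 1.1(b) follows by taking $d=\lfloor R/6000\rfloor$ for the first assertion and $d=1$ for the second.

## 5. Conclusion

For every strong $\mathcal M$-tensor, one matrix makes the Jacobi-type method converge at a rate that depends only on the dimension $n$ and on the spread $R$ of the positive right-hand sides. From the start given in Theorem 3.4, the method is monotone and never behind a sign-preserving method, and it can be exponentially faster. For large $n$ and $R\ge6000\log n$, its $O(nR)$ steps per digit are optimal up to a constant factor among all matrix preconditioners, in the worst case over tensors of all orders.

The results do not determine the optimal rate for smaller $R$, or the optimal dependence on $R$ for a fixed order. Convergence of the new method from $x_0=0$ also remains open.

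## References

[1] L.B. Cui, M.H. Li, Y. Song, Preconditioned tensor splitting iterations method for solving multi-linear systems, Applied Mathematics Letters, vol. 96 (2019) 89–94.

[2] W. Ding, L. Qi, Y. Wei, M-tensors and nonsingular M-tensors, Linear Algebra and its Applications, vol. 439 (2013) 3264–3278.

[3] W. Ding, Y. Wei, Solving multi-linear systems with M-tensors, Journal of Scientific Computing, vol. 68 (2016) 689–715.

[4] R.M. Foster, The average impedance of an electrical network, in: Reissner Anniversary Volume, Contributions to Applied Mechanics, J.W. Edwards (1949) 333–340.

[5] A. Gaudillière, C. Landim, A Dirichlet principle for non reversible Markov chains and some recurrence theorems, Probability Theory and Related Fields, vol. 158 (2014) 55–89.

[6] C.H. Guo, Computing the extremal nonnegative solutions of the M-tensor equation with a nonnegative right side vector, arXiv:2210.15171.

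[7] H. He, C. Ling, L. Qi, G. Zhou, A globally and quadratically convergent algorithm for solving multilinear systems with M-tensors, Journal of Scientific Computing, vol. 76 (2018) 1718–1741.

[8] E. Khosravi Dehdezi, S. Karimi, Fast and flexible preconditioners for solving multilinear systems, arXiv:2110.03015.

[9] D.H. Li, H.B. Guan, X.Z. Wang, Finding a nonnegative solution to an M-tensor equation, arXiv:1811.11343.

[10] W. Li, D. Liu, S.W. Vong, Comparison results for splitting iterations for solving multi-linear systems, Applied Numerical Mathematics, vol. 134 (2018) 105–121.

[11] D. Liu, W. Li, S.W. Vong, The tensor splitting with application to solve multi-linear systems, Journal of Computational and Applied Mathematics, vol. 330 (2018) 75–94.

[12] M. Najafi-Kalyani, F.P.A. Beik, A preconditioned Jacobi-type method for solving multi-linear systems, Journal of Mahani Mathematical Research Center, vol. 10, no. 2 (2021) 21–31.

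[13] J. Niu, L. Du, T. Sogabe, S.L. Zhang, A tensor alternating Anderson–Richardson method for solving multilinear systems with M-tensors, arXiv:2401.07602.

[14] J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press (1970).

[15] Y. Zhang, Q. Liu, Z. Chen, Preconditioned Jacobi type method for solving multi-linear systems with M-tensors, Applied Mathematics Letters, vol. 104 (2020) 106287.
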